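\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\flow}{f_{\mathrm{low}}}

\title{Ellipsoidal Trust-region Methods That Learn the Best Norm\\ for Derivative-free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ellipsoidal trust regions are meant to adapt a model-based method to its objective, yet their nonconvex complexity bounds have been no better than those for balls. We show that quadratic models have a best geometry and that it can be learned from function values. Let $\kappa$ bound the Euclidean derivatives of orders two to four. Among the norms in which the Hessian is $1$-Lipschitz, one is smallest up to a factor $\cO((\log\kappa)^{1/3})$, independently of the dimension $n$. We then introduce Learned Ellipsoidal TRust-region Optimization (LETRO), a deterministic method that answers a failed step by searching a three-dimensional subspace for a direction at fault. LETRO has $\cO(n^3\log(n\kappa))$ unsuccessful and $\cO(n^{3/2}(\log\kappa)^{1/2}\epsilon^{-3/2})$ successful iterations. It returns a point that is approximately second-order critical in all these norms at once. An unknown linear change of variables therefore enters the bound only through the logarithm of its condition number. A general shape update takes time exponential in $n$, while the version that competes with all diagonal scalings runs in polynomial time. For objectives of rank $r$, one random subspace replaces $n$ by $r$.
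\end{abstract}

\noindent\textbf{Keywords:} Derivative-free optimization $\cdot$ Ellipsoidal trust regions $\cdot$ Evaluation complexity $\cdot$ Second-order methods

\noindent\textbf{Mathematics Subject Classification:} 90C56 $\cdot$ 65K05 $\cdot$ 90C60

\section{Introduction}

This paper concerns the problem
\[
\min_{x\in\R^n} f(x),
\]
in which $f$ is smooth, possibly nonconvex, and accessible only through its values. Model-based methods of derivative-free optimization (DFO) fit a quadratic to $f$ and minimize it over a trust region \cite{cgt,csv}. This region is usually a Euclidean ball, so it depends on the coordinates in which the problem happens to be posed.

The dependence shows in the complexity bounds. For a Lipschitz Hessian, cubic regularization reaches a gradient of norm $\epsilon$ in $\cO(\epsilon^{-3/2})$ iterations \cite{np}. This exponent is optimal among dimension-free bounds \cite{cdhs}, and it is also attained with function values alone \cite{cgt12,dg}. Now let $f(x)=F(Ax)$, where $F$ has a $1$-Lipschitz Hessian and $A$ is unknown. To guarantee $\|\nabla F(Ax)\|\le\epsilon$, these results require an additional factor $\mathrm{cond}(A)^{3/2}$. The factor disappears if the right norm is supplied in advance, and that norm need not be Euclidean \cite{gt}. A black box does not supply it.

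Two recent DFO methods adapt an ellipsoid during the run. RETRO, due to Chen and Xie \cite{retro}, expands or contracts the region along a sampled subspace according to the outcome of the ratio test. It is motivated by the observation that a step says little about the directions it did not test. MATRO, due to Hu et al.\ \cite{matro}, reads the shape from the model Hessian. Both confine the eigenvalues of the shape matrix to a fixed interval, as in the classical theory \cite{cgt}, and recover a bound of order $\epsilon^{-2}$. Neither bound rewards a good shape.

Outside DFO, affine-invariant second-order bounds are available under convexity or self-concordance \cite{dn,aicn,zfcg}. For convex objectives one can also learn a preconditioner for gradient steps or a sampling covariance \cite{kpsh,gcyu,mines}. The closest of these works in spirit is the multidimensional backtracking of Kunstner et al.\ \cite{kpsh}, where each failed step cuts a set of candidate diagonal preconditioners. These learning results concern the size of the Hessian. The error of a quadratic model is governed instead by the third derivative, which has no sign and singles out no ellipsoid.

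Two questions are therefore open. Does a nonconvex function have a best trust-region shape for quadratic models? If so, can the shape be learned from failed steps? We answer both affirmatively. Let $\kappa$ bound the Euclidean derivatives of orders two to four, and call a norm \emph{admissible} if the third derivative of $f$ is at most one on its unit ball. Precise definitions are in Subsection~\ref{sec:norms}.
\begin{enumerate}
\item One norm lies below all admissible norms, and the Hessian is $\cO(\log\kappa)$-Lipschitz in it (Theorem~\ref{thm:best}). The constant is independent of $n$, and the logarithm is necessary.
\item An ellipsoid approximating this norm can be learned with $\cO(n^3\log(n\kappa))$ updates, however the trial steps are generated (Theorem~\ref{thm:count}).
\item The resulting method, LETRO, attains the $\epsilon^{-3/2}$ bound simultaneously in all admissible norms, with the Lipschitz constant $1$ replaced by $\cO(n^3\log\kappa)$ (Theorem~\ref{thm:main}). In the example above, $A$ enters only through $\log\mathrm{cond}(A)$.
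\end{enumerate}
We know of no earlier nonconvex bound of order $\epsilon^{-3/2}$ with logarithmic dependence on the conditioning, even for diagonal $A$ and exact derivatives.

The proofs draw on several known ideas. That smoothness along separate directions gives joint smoothness up to a logarithm goes back to Bernstein; see \cite{nik}, and \cite{dlm} for the failure of an exact bound. Our dyadic sums follow the proof of Marchaud's inequality \cite{dl}. We make this principle constructive in dimension three and extend it to any dimension by multilinearity. The ellipsoid comes from optimal design \cite{kw,todd}. The count of updates is the determinant argument behind the eluder dimension of linear classes \cite{rvr}, applied to cubic forms. Bisection was used to make a smoothness constant enter logarithmically in \cite{davis,jordan}, and the fixed-radius iteration follows Ye \cite{ly}.

The results have limits. We assume exact function values and global derivative bounds, because the update may evaluate $f$ far from the iterate. We do not claim that the powers of $n$ are optimal. Most importantly, although the number of evaluations is polynomial, our general shape update takes time exponential in $n$. LETRO therefore has a block size $p$. With $p=n$ it competes with every admissible norm. With fixed $p$ it runs in polynomial time and competes with every admissible block-diagonal ellipsoid.

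Section~\ref{sec:framework} constructs the best norm and describes LETRO. Section~\ref{sec:analysis} proves the complexity bounds and treats low-rank objectives. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

We use $\|\cdot\|$ for the Euclidean norm and for the norms it induces on matrices and multilinear forms. For $S\succ0$, let $\|s\|_S=(s^\top Ss)^{1/2}$. The $j$-th derivative of $f$ is $D^jf$, and $e_1,\dots,e_n$ are the coordinate vectors. The shift operator $X_a$ is defined by $X_af(y)=f(y+a)$.

The block size $p$ divides $n$. The coordinates are split into $n/p$ groups of size $p$, which span the subspaces $E_1,\dots,E_{n/p}$. We write $s^{(i)}$ for the orthogonal projection of $s$ onto $E_i$.

\section{Learned ellipsoidal trust-region framework}\label{sec:framework}

We first identify the norm to be learned. We then describe the ellipsoid that approximates it, the algorithm, and the update that follows a failed step.

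\subsection{Admissible norms}\label{sec:norms}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $f$ is four times continuously differentiable and bounded below by $\flow$. Numbers $R>0$ and $\kappa\ge2$ are given such that
\[
R^j\|D^jf(x)\|\le\kappa\qquad\text{for all }x\in\R^n\text{ and }j=2,3,4 .
\]
\end{assumption}

The number $R$ caps the length of the directions considered. It can be chosen generously, since the bounds depend on it only through $\log\kappa$. We fix the constants
\begin{equation}\label{eq:constants}
J=\lceil\log_2(6\kappa^2)\rceil,\qquad h_*=\frac1{3\kappa},\qquad
\Gamma=7p^{3/2}J,\qquad L=(2n)^{3/2}\Gamma\le20(np)^{3/2}J .
\end{equation}
They satisfy $J\ge5$, $\Gamma\ge35$, and $2^Jh_*\ge2\kappa$.

\begin{definition}
The set of \emph{safe directions} of $f$ is
\[
\cD=\{d\in\R^n:\ \|d\|\le R\ \text{ and }\ |D^3f(x)[d,d,d]|\le1\ \text{for all }x\}.
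\]
A norm $\|\cdot\|_\diamond$ is \emph{admissible} if its unit ball lies in $\cD$. It is \emph{compatible} if $\sum_i\|s^{(i)}\|_\diamond^2\le\|s\|_\diamond^2$ for all $s$.
\end{definition}

Any norm in which the Hessian is $1$-Lipschitz is admissible once $R$ is at least the radius of its unit ball. Every norm is compatible when $p=n$. The norm $\|As\|$ is compatible whenever $A$ is invertible and block diagonal.

The set $\cD$ need not be convex, and a failed step does not reveal which of its components was unsafe.

\begin{example}\label{ex:blame}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. Put $\theta_r(t)=t\chi(t/r)$. Then $|\theta_r|\le2r$ and $|\theta_r'''|\le c/r^2$ for a constant $c\ge1$. For $K,r\ge1$ and $r'=4cKr$, let
\[
f_1(x)=K\,\theta_r(x_1)\,\theta_{r'}(x_2)\,\theta_{r'}(x_3).
\]
With $R=1$, the directions $e_2$ and $e_3$ are safe for $f_1$, and $\kappa$ is polynomial in $Kr$. Permuting the variables gives three functions, all equal to $Kx_1x_2x_3$ on $[-r,r]^3$. When $K$ is large, some axis of the trust region must be shortened. Yet each axis is safe for two of the three functions. No rule that sees only this cube can tell which axis to shorten.
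\end{example}

\subsection{The best norm}

The ambiguity in Example~\ref{ex:blame} is resolved by comparing finite differences across scales. For vectors $a,b,c$ of Euclidean norm at most $R$ and $h\in(0,\infty)^3$, define the \emph{third difference}
\begin{align*}
B_h(y;a,b,c)&=\frac{(X_{h_1a}-1)(X_{h_2b}-1)(X_{h_3c}-1)f(y)}{h_1h_2h_3}\\
&=\int_{[0,1]^3}D^3f(y+t_1h_1a+t_2h_2b+t_3h_3c)[a,b,c]\,\mathrm dt .
\end{align*}
It costs at most eight evaluations. A scalar subscript $h$ stands for $(h,h,h)$, and the difference is \emph{pure} if $a=b=c$. Assumption~\ref{ass} gives
\begin{equation}\label{eq:differr}
|B_h(y;a,b,c)|\le\kappa,\qquad
\bigl|B_h(y;a,b,c)-D^3f(y)[a,b,c]\bigr|\le\frac\kappa2(h_1+h_2+h_3).
\end{equation}

A large difference can be traced to a point where the derivative is large.

\begin{lemma}\label{lem:locate}
If $h_1,h_2,h_3\le2^Jh_*$, then $\cO(J)$ evaluations produce a point $z$ with
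\[
|D^3f(z)[a,b,c]|\ge|B_h(y;a,b,c)|-\tfrac12 .
\]
\end{lemma}

\begin{proof}
The difference $B_h(y;a,b,c)$ is the mean of the two differences with sides $(h_1/2,h_2,h_3)$ based at $y$ and at $y+h_1a/2$. Keep the one of larger absolute value. Halving each side $J$ times in this way never decreases the absolute value and leaves all sides at most $h_*$. Let $z$ be the final base point and apply \eqref{eq:differr}.
\end{proof}

The next lemma attributes a large mixed derivative to one of its three directions.

\begin{lemma}\label{lem:pure}
Let $y\in\R^n$ and $\|d_1\|,\|d_2\|,\|d_3\|\le R$. There is an explicit list of $24J$ pure differences $B_h(z;d_i,d_i,d_i)$, with $h\le2^Jh_*$ and $z\in y+\mathrm{span}(d_1,d_2,d_3)$, whose largest absolute value $\beta$ satisfies
\[
|D^3f(y)[d_1,d_2,d_3]|\le J\beta+1 .
\]
\end{lemma}

\begin{proof}
Consider the central differences $\delta_h^i=(X_{hd_i}-X_{-hd_i})/(2h)$, and put $M(h)=\delta_h^1\delta_h^2\delta_h^3f(y)$. This is the mean of $D^3f[d_1,d_2,d_3]$ over the points $y+\sum_it_id_i$ with $t\in[-h,h]^3$. Hence
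\begin{equation}\label{eq:small}
|M(h_*)-D^3f(y)[d_1,d_2,d_3]|\le\tfrac32\kappa h_*=\tfrac12 .
\end{equation}
Similarly, $\delta_h^2\delta_h^3f$ is a mean of values of $D^2f[d_2,d_3]$, so it is bounded by $\kappa$. Thus $|M(h)|\le\kappa/h$, and
\begin{equation}\label{eq:large}
|M(2^Jh_*)|\le\tfrac12 .
\end{equation}

We next compare consecutive scales. With $X=X_{hd_i}$,
\[
\delta_h^i-\delta_{2h}^i=-\frac{X^2-2X+2X^{-1}-X^{-2}}{4h}
=-\frac{h^2}{4}\,(X^{-1}+X^{-2})\,\frac{(X-1)^3}{h^3}.
\]
Applied to $f$, this is a combination of two pure differences along $d_i$ with total absolute weight $h^2/2$. Moreover,
\[
M(h)-M(2h)=\Bigl[(\delta_h^1-\delta_{2h}^1)\delta_h^2\delta_h^3
+\delta_{2h}^1(\delta_h^2-\delta_{2h}^2)\delta_h^3
+\delta_{2h}^1\delta_{2h}^2(\delta_h^3-\delta_{2h}^3)\Bigr]f(y).
\]
Each $\delta_h^i$ combines two shifts with total absolute weight $1/h$. Each of the three terms therefore combines eight pure differences, and their total absolute weights are $1/2$, $1/4$, and $1/8$.

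List these $24$ differences for $h=2^jh_*$, $0\le j<J$. Then $|M(h)-M(2h)|\le\beta$ at each of these scales. Summing over $j$ and using \eqref{eq:small} and \eqref{eq:large} completes the proof.
\end{proof}

The set $\cD$ is compact and symmetric, and it contains the ball of radius $R\kappa^{-1/3}$. Its convex hull is therefore the unit ball of a norm, which we denote by $\|\cdot\|_f$.

\begin{theorem}\label{thm:best}
Every admissible norm satisfies $\|\cdot\|_f\le\|\cdot\|_\diamond$, and
\[
|D^3f(x)[a,b,c]|\le(J+1)\,\|a\|_f\|b\|_f\|c\|_f\qquad\text{for all }x,a,b,c\in\R^n .
\]
In particular, $(J+1)^{1/3}\|\cdot\|_f$ is admissible.
\end{theorem}

\begin{proof}
The first claim holds because an admissible unit ball lies in $\cD$. A pure difference along a safe direction is a mean of numbers in $[-1,1]$. Lemma~\ref{lem:pure} therefore gives $|D^3f(x)[d_1,d_2,d_3]|\le J+1$ on $\cD\times\cD\times\cD$. By trilinearity, the bound extends to the convex hull in each argument.
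\end{proof}

\begin{remark}\label{rem:sharp}
The logarithm is necessary. Fix a smooth $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\ell\ge1$, let $f(x)=\ell\,x_1x_2x_3\,\psi(\ell^{-1}\log\|x\|)$ on $\R^3$. For $j\ge1$, the $j$-th derivative of $\ell\,\psi(\ell^{-1}\log\|x\|)$ is $\cO(\|x\|^{-j})$ and vanishes on the unit ball. Hence the pure third derivatives along the axes are $\cO(1)$, and $J=\cO(\ell)$ for $R=1$. On the other hand, $D^3f(0)[e_1,e_2,e_3]=\ell$.
\end{remark}

\subsection{Ellipsoidal geometry}\label{sec:geometry}

LETRO approximates $\cD$ from outside. For each block it stores a list of cubic forms on $E_i$, called \emph{cuts}, which is initially empty. The \emph{candidate set} of the block is
\[
\cV_i=\{d\in E_i:\ \|d\|\le R\ \text{ and }\ |T(d)|\le2\ \text{for every cut $T$ of block $i$}\}.
\]
It is a compact neighborhood of the origin in $E_i$.

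A \emph{design} for block $i$ is a probability measure on at most $p(p+1)/2+1$ points of $\cV_i$, called \emph{atoms}, whose second-moment matrix $C_i$ is invertible on $E_i$ and satisfies
\begin{equation}\label{eq:design}
d^\top C_i^{-1}d\le2p\qquad\text{for all }d\in\cV_i .
\end{equation}
Designs exist. Indeed, the Kiefer--Wolfowitz theorem \cite{kw} states that on a compact set spanning $\R^p$, a probability measure maximizing the determinant of its second-moment matrix satisfies \eqref{eq:design} with $p$ in place of $2p$. Carath\'eodory's theorem bounds the number of atoms. Given one design per block, the shape matrix is
\begin{equation}\label{eq:shape}
S=\frac np\,\mathrm{diag}\bigl(C_1^{-1},\dots,C_{n/p}^{-1}\bigr).
\end{equation}
Initially we take the atoms $Re_j$ with equal weights, which gives $S_0=(n/R^2)I$.

\begin{lemma}\label{lem:geometry}
The matrix $S$ has the following properties.
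\begin{enumerate}
\item[(a)] If $\|s\|_S\le1$, then $s=\sum_j\alpha_jd_j$ for atoms $d_j$ and coefficients with $\sum_j|\alpha_j|\le1$. In particular, $\|s\|\le R\|s\|_S$ for all $s$.
\item[(b)] If $\cD\cap E_i\subseteq\cV_i$ for every $i$, then $\|s\|_S\le\sqrt{2n}\,\|s\|_\diamond$ for all $s$ and every admissible compatible norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Pool the atoms of all blocks and multiply their weights by $p/n$. Then $S^{-1}=\sum_jw_jd_jd_j^\top$ with $\sum_jw_j=1$, so $s=\sum_jw_j(d_j^\top Ss)d_j$. By the Cauchy--Schwarz inequality,
\[
\sum_jw_j|d_j^\top Ss|\le\Bigl(\sum_jw_j(d_j^\top Ss)^2\Bigr)^{1/2}=\|s\|_S ,
\]
which proves (a). For (b), each nonzero $s^{(i)}$ satisfies $s^{(i)}/\|s^{(i)}\|_\diamond\in\cD\cap E_i\subseteq\cV_i$. Inequality \eqref{eq:design} and compatibility then give $\|s\|_S^2\le2n\sum_i\|s^{(i)}\|_\diamond^2\le2n\|s\|_\diamond^2$.
\end{proof}

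\subsection{Algorithm}

Algorithm~\ref{alg:main} states LETRO. Given a tolerance $\epsilon\in(0,1]$, it uses the fixed radius
\begin{equation}\label{eq:radius}
\Delta=\Bigl(\frac{\epsilon}{16\,\Gamma\sqrt{2n}}\Bigr)^{1/2}\le1
\end{equation}
and adapts only the shape. If the multiplier of the trust-region constraint is large, the step is judged by the ratio test. Otherwise, the trial point should be nearly critical, and this is checked directly. A failure of either test triggers an ellipsoid update. The components are specified in the next two subsections.

\begin{algorithm}[ht]
\caption{LETRO: Learned Ellipsoidal TRust-region Optimization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $f$, $x_0$, $p$, $R$, $\kappa$, and $\epsilon\in(0,1]$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $(g_k,H_k)$ at $x_k$ from \eqref{eq:model}. Solve \eqref{eq:sub} for $s_k$ and its multiplier $\mu_k$.
\IF{$\mu_k\ge\Gamma\Delta$}
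\STATE Let $\rho_k=\bigl(f(x_k)-f(x_k+s_k)\bigr)/\bigl(m_k(0)-m_k(s_k)\bigr)$. The iteration is \emph{successful} if $\rho_k\ge1/2$ and \emph{unsuccessful} otherwise.
\ELSE
\STATE Compute $(g^+,H^+)$ at $x_k+s_k$ from \eqref{eq:model}.
\STATE If $\|g^+\|_{S_k^{-1}}\le2\Gamma\Delta^2$ and $H^+\succeq-3\Gamma\Delta S_k$, \textbf{return} $x_k+s_k$. Otherwise the iteration is \emph{unsuccessful}.
\ENDIF
\STATE If successful, set $x_{k+1}=x_k+s_k$ and $S_{k+1}=S_k$.
\STATE If unsuccessful, set $x_{k+1}=x_k$, select a witness from \eqref{eq:list}, and obtain $S_{k+1}$ from Algorithm~\ref{alg:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Model construction and trust-region subproblem}

At a point $x$, with $t=R\Delta^2/(n\kappa)$, we set
\begin{equation}\label{eq:model}
g_i=\frac{(X_{te_i}-1)f(x)}{t},\qquad H_{ij}=\frac{(X_{te_i}-1)(X_{te_j}-1)f(x)}{t^2}.
\end{equation}
This takes $(n+1)(n+2)/2$ evaluations. The entries of $g-\nabla f(x)$ are at most $\kappa t/(2R^2)$ in absolute value, and those of $H-\nabla^2f(x)$ are at most $\kappa t/R^3$. By Lemma~\ref{lem:geometry}(a), every matrix of the form \eqref{eq:shape} therefore satisfies
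\begin{equation}\label{eq:modelerr}
|a^\top(g-\nabla f(x))|\le\Delta^2\|a\|_S,\qquad
|a^\top(H-\nabla^2f(x))b|\le\Delta\|a\|_S\|b\|_S
\end{equation}
for all $a$ and $b$.

The step $s_k$ is a global solution of
\begin{equation}\label{eq:sub}
\min_{\|s\|_{S_k}\le\Delta}\ m_k(s):=f(x_k)+g_k^\top s+\tfrac12s^\top H_ks .
\end{equation}
By the optimality conditions for this problem \cite[Chapter~7]{cgt}, there is $\mu_k\ge0$ with
\begin{equation}\label{eq:kkt}
(H_k+\mu_kS_k)s_k=-g_k,\qquad H_k+\mu_kS_k\succeq0,\qquad \mu_k(\Delta-\|s_k\|_{S_k})=0 .
\end{equation}

\subsection{Ellipsoid update}

A \emph{witness} against $S$ is a third difference with
\[
|B_h(y;a,b,c)|>\Gamma,\qquad \|a\|_S,\|b\|_S,\|c\|_S\le1,\qquad h_1,h_2,h_3\le1 .
\]
After an unsuccessful iteration, write $x=x_k$ and $s_k=\sigma u$ with $\sigma\ge0$ and $\|u\|_{S_k}=1$. If the ratio test failed, let $v=u$. If the criticality test failed, choose $v$ with $\|v\|_{S_k}=1$ such that
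\begin{equation}\label{eq:v}
v^\top g^+>2\Gamma\Delta^2\qquad\text{or}\qquad v^\top H^+v<-3\Gamma\Delta .
\end{equation}
With $\sigma_j=2^{-j}\sigma$, LETRO evaluates the $3J+1$ differences
\begin{equation}\label{eq:list}
\begin{gathered}
B_{\sigma_j}(x;u,u,u),\quad B_{\sigma_j}(x+\sigma_ju;u,u,u),\quad B_{(\sigma_j,\sigma_j,h_*)}(x;u,u,v)\qquad(1\le j\le J),\\
B_{(\sigma,h_*,h_*)}(x;u,v,v).
\end{gathered}
\end{equation}
Lemma~\ref{lem:outcomes} shows that $\sigma>0$ and that one of them is a witness. Algorithm~\ref{alg:update} turns any witness into a cut. There are $\cO(np)$ atoms, so an update costs $\cO(J+np+p^3)$ evaluations.

\begin{algorithm}[ht]
\caption{Ellipsoid update}\label{alg:update}
\begin{algorithmic}[1]
\REQUIRE A witness with directions $a,b,c$.
\STATE Apply Lemma~\ref{lem:locate} to the witness, and call the resulting point $y$.
\STATE Replace $a$, then $b$, then $c$ by an atom that maximizes $|B_{h_*}(y;\cdot,\cdot,\cdot)|$ with the other two directions held fixed. Call the result $(d_1,d_2,d_3)$.
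\STATE Evaluate the pure differences of Lemma~\ref{lem:pure}, and select one of largest absolute value. Let $d\in E_i$ be its direction.
\STATE Apply Lemma~\ref{lem:locate} to this difference, and call the resulting point $z$.
\STATE With $h=h_*/p^{3/2}$ and indices ranging over block $i$, add to that block the cut
\[
T(s)=R^{-3}\sum_{j,l,m}B_h(z;Re_j,Re_l,Re_m)\,s_js_ls_m .
\]
\STATE Compute a design for the new set $\cV_i$, and return the matrix \eqref{eq:shape}.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Arithmetic cost]\label{rem:cost}
Only the design can be expensive to compute. For $p=1$, the set $\cV_i$ is an interval and one endpoint is a design. An update then shortens a single axis.

For general $p$, one can use the usual rounding iteration \cite{todd}. Start from equal weights on the candidates $R(\kappa p^{3/2})^{-1/3}e_j$. While some $d\in\cV_i$ violates \eqref{eq:design}, replace $C_i$ by $(1-\frac1{2p})C_i+\frac1{2p}dd^\top$. Each replacement multiplies $\det C_i$ by at least $2/\sqrt e$, so there are $\cO(p\log(\kappa p))$ of them. Finding $d$ is a feasibility problem for $M$ polynomial inequalities of degree at most three in $p$ variables, where $M=\cO(p^3\log(\kappa p))$ by Theorem~\ref{thm:count}. It can be solved in $M^{\cO(p)}$ operations \cite[Chapter~13]{bpr}. In the real-number model, LETRO thus runs in polynomial time for fixed $p$. For $p=n$, the number of exponential-time steps is bounded independently of $\epsilon$.
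\end{remark}

\section{Convergence and complexity analysis}\label{sec:analysis}

We show that a successful iteration decreases $f$ by a fixed amount and that an unsuccessful one yields a witness. We then bound the number of updates and combine the two counts.

\subsection{Successful and unsuccessful iterations}

The Hessian need not be $\Gamma$-Lipschitz in the current norm. The next lemma shows that the usual Taylor estimates nevertheless hold along a step unless \eqref{eq:list} contains a witness.

\begin{lemma}\label{lem:taylor}
Let $\|u\|,\|v\|\le R$ and $\sigma>0$. If all the differences in \eqref{eq:list} have absolute value at most $\Gamma$, then
\begin{align}
\bigl|f(x+\sigma u)-f(x)-\sigma u^\top\nabla f(x)-\tfrac12\sigma^2u^\top\nabla^2f(x)u\bigr|&\le(\Gamma/6+1/2)\,\sigma^3,\label{eq:t0}\\
\bigl|v^\top\bigl(\nabla f(x+\sigma u)-\nabla f(x)-\sigma\nabla^2f(x)u\bigr)\bigr|&\le(\Gamma/2+1)\,\sigma^2,\label{eq:t1}\\
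\bigl|v^\top\bigl(\nabla^2f(x+\sigma u)-\nabla^2f(x)\bigr)v\bigr|&\le(\Gamma+1)\,\sigma.\label{eq:t2}
\end{align}
\end{lemma}

\begin{proof}
For a twice continuously differentiable $\varphi:\R\to\R$, let $Q(h)=(\varphi(2h)-2\varphi(h)+\varphi(0))/h^2$. Then
\[
\frac{\varphi(2h)-\varphi(0)}{2h}-\frac{\varphi(h)-\varphi(0)}{h}=\frac h2\,Q(h).
\]
Summing over $h=\sigma_1,\sigma_2,\dots$ gives
\begin{equation}\label{eq:telescope}
\varphi(\sigma)-\varphi(0)-\sigma\varphi'(0)=\frac\sigma2\sum_{j\ge1}\sigma_jQ(\sigma_j).
\end{equation}
We will use $\sum_{i>j}\sigma_i=\sigma_j$, $\sum_{j\ge1}\sigma_j^2=\sigma^2/3$, and $\kappa\sigma_J\le\sigma$.

First take $\varphi(t)=f(x+tu)$. The identity $(X+1)^2-4=(X-1)(X+3)$ gives
\[
Q(2h)-Q(h)=\frac h4\bigl(B_h(x+hu;u,u,u)+3B_h(x;u,u,u)\bigr).
\]
At $h=\sigma_i$, the right-hand side is at most $\Gamma\sigma_i$ in absolute value when $i\le J$. By \eqref{eq:differr}, it is at most $\kappa\sigma_i$ when $i>J$. Since $Q(h)\to\varphi''(0)$ as $h\to0$, summing over $i>j$ yields
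\[
|Q(\sigma_j)-\varphi''(0)|\le\Gamma\sigma_j+\kappa\sigma_J\le\Gamma\sigma_j+\sigma .
\]
By \eqref{eq:telescope}, the left-hand side of \eqref{eq:t0} is at most $\frac\sigma2\sum_j\sigma_j(\Gamma\sigma_j+\sigma)=(\Gamma/6+1/2)\sigma^3$.

Next take $\varphi(t)=v^\top\nabla f(x+tu)$. Now $Q(h)$ is the mean of $D^3f(x+(t_1+t_2)hu)[u,u,v]$ over $t\in[0,1]^2$. It is bounded by $\kappa$ and differs from $B_{(h,h,h_*)}(x;u,u,v)$ by at most $\kappa h_*\le1$. By \eqref{eq:telescope}, the left-hand side of \eqref{eq:t1} is at most $\frac\sigma2((\Gamma+1)\sigma+\kappa\sigma_J)\le(\Gamma/2+1)\sigma^2$.

Finally, $v^\top(\nabla^2f(x+\sigma u)-\nabla^2f(x))v/\sigma$ is the mean of $D^3f[u,v,v]$ over the segment from $x$ to $x+\sigma u$. It differs from $B_{(\sigma,h_*,h_*)}(x;u,v,v)$ by at most $\kappa h_*\le1$, which proves \eqref{eq:t2}.
\end{proof}

\begin{lemma}\label{lem:outcomes}
A successful iteration satisfies $f(x_k)-f(x_{k+1})\ge\Gamma\Delta^3/4$. At an unsuccessful iteration, $s_k\ne0$ and the list \eqref{eq:list} contains a witness against $S_k$.
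\end{lemma}

\begin{proof}
We omit the index $k$. Suppose first that $\mu\ge\Gamma\Delta$. Then \eqref{eq:kkt} gives $\|s\|_S=\Delta$ and
\[
m(0)-m(s)=\tfrac12s^\top(H+\mu S)s+\tfrac12\mu\Delta^2\ge\tfrac12\Gamma\Delta^3 .
\]
If $\rho\ge1/2$, the claimed decrease follows. If $\rho<1/2$, then $f(x+s)-m(s)>\Gamma\Delta^3/4$. Were there no witness, \eqref{eq:t0} and \eqref{eq:modelerr} would give $f(x+s)-m(s)\le(\Gamma/6+2)\Delta^3$. This is impossible because $\Gamma\ge35$.

Now suppose that $\mu<\Gamma\Delta$ and that the criticality test fails, so that $v$ satisfies \eqref{eq:v}. Assume that $s=0$ or that there is no witness. In both cases \eqref{eq:t1} and \eqref{eq:t2} hold with $\sigma\le\Delta$. From \eqref{eq:kkt},
\[
v^\top(g+Hs)=-\mu\,v^\top Ss\le\Gamma\Delta^2\qquad\text{and}\qquad v^\top Hv\ge-\mu\ge-\Gamma\Delta .
\]
Applying \eqref{eq:modelerr} at $x$ and at $x+s$, we obtain
\begin{align*}
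v^\top g^+&\le\Gamma\Delta^2+3\Delta^2+(\Gamma/2+1)\Delta^2\le2\Gamma\Delta^2,\\
v^\top H^+v&\ge-\Gamma\Delta-2\Delta-(\Gamma+1)\Delta\ge-3\Gamma\Delta .
\end{align*}
This contradicts \eqref{eq:v}.
\end{proof}

\subsection{Counting iterations}

Each cut keeps all safe directions and removes one candidate by a wide margin.

\begin{lemma}\label{lem:cut}
The cut $T$ and the atom $d\in E_i$ produced by Algorithm~\ref{alg:update} satisfy
\[
|T(s)|\le2\quad\text{for all }s\in\cD\cap E_i,\qquad\text{and}\qquad|T(d)|\ge5p^{3/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:differr}, each of the $p^3$ differences defining $T$ is within $1/(2p^{3/2})$ of $D^3f(z)[Re_j,Re_l,Re_m]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cuterr}
|T(s)-D^3f(z)[s,s,s]|\le\tfrac12\qquad\text{for }s\in E_i,\ \|s\|\le R .
\end{equation}
This proves the first claim.

For the second, we follow the steps of the update. Step~1 gives $|D^3f(y)[a,b,c]|>\Gamma-1/2$. By Lemma~\ref{lem:geometry}(a), some atom $d'$ has $|D^3f(y)[d',b,c]|\ge|D^3f(y)[a,b,c]|$. The differences compared in Step~2 have error at most $1/2$, so the selected atom loses at most $1$ relative to $d'$. The same holds for the other two replacements, and therefore
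\[
|D^3f(y)[d_1,d_2,d_3]|>\Gamma-\tfrac72 .
\]
By Lemma~\ref{lem:pure} and $J\ge5$, the difference selected in Step~3 has absolute value greater than $(\Gamma-9/2)/J\ge7p^{3/2}-1$. Step~4 and \eqref{eq:cuterr} each lose at most $1/2$. Hence $|T(d)|\ge7p^{3/2}-2\ge5p^{3/2}$.
\end{proof}

The candidate sets are not convex, and it is not evident that an update shrinks the ellipsoid. However, a cut is a linear constraint on $d\otimes d\otimes d$, so progress can be measured in the space of tensors.

\begin{theorem}\label{thm:count}
Start with no cuts, and call Algorithm~\ref{alg:update} repeatedly, each time with an arbitrary witness against the current shape matrix. Then each block receives at most $p^3\log_2(\kappa^2p^3)$ cuts, so the number of calls is at most
\[
np^2\log_2(\kappa^2p^3).
\]
At all times, $\|\cdot\|_S\le\sqrt{2n}\,\|\cdot\|_\diamond$ for every admissible compatible norm.
\end{theorem}

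\begin{proof}
By Lemma~\ref{lem:cut}, the inclusions $\cD\cap E_i\subseteq\cV_i$ are preserved. Lemma~\ref{lem:geometry}(b) then gives the last claim.

Fix a block and put $N=p^3$. For $d$ in this block with $\|d\|\le R$, let $w(d)=(d/R)^{\otimes3}\in\R^N$, so that $\|w(d)\|\le1$. The $j$-th cut of the block has the form $T_j(d)=t_j^\top w(d)$, and \eqref{eq:differr} gives $\|t_j\|^2\le\kappa^2N$. Define
\[
V_0=I_N,\qquad V_j=\frac{N\,V_{j-1}+t_jt_j^\top/4}{N+1}.
\]
By induction, $0\prec V_j\preceq\kappa^2N\,I_N$, and $w(d)^\top V_jw(d)\le1$ for every $d$ that is still a candidate after $j$ cuts.

The atom $d$ that leads to the $j$-th cut is a candidate after $j-1$ cuts. Lemma~\ref{lem:cut} and the Cauchy--Schwarz inequality give
\[
25N\le\bigl(t_j^\top w(d)\bigr)^2\le\bigl(t_j^\top V_{j-1}^{-1}t_j\bigr)\bigl(w(d)^\top V_{j-1}w(d)\bigr)\le t_j^\top V_{j-1}^{-1}t_j .
\]
Consequently,
\[
\frac{\det V_j}{\det V_{j-1}}=\Bigl(\frac N{N+1}\Bigr)^{N}\Bigl(1+\frac{t_j^\top V_{j-1}^{-1}t_j}{4N}\Bigr)\ge\frac{29}{4e}>2 .
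\]
Thus $2^j\le\det V_j\le(\kappa^2N)^N$, which gives $j\le N\log_2(\kappa^2N)$. Summing over the $n/p$ blocks completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:count} does not depend on where the trial steps come from. They may be computed in random subspaces, as in \cite{retro}, or chosen adversarially. By Lemma~\ref{lem:taylor}, every step with $\|s\|_S\le1$ and Taylor error above $(\Gamma/6+1/2)\|s\|_S^3$ yields a witness. If each such step triggers an update, then confidence in untested directions can prove misplaced in this sense at most $np^2\log_2(\kappa^2p^3)$ times in the entire run.
\end{remark}

\subsection{Complexity and convergence}

We can now state the main result. No admissible norm is an input of the algorithm, and the same returned point serves for all of them.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\epsilon\in(0,1]$, and let $L\le20(np)^{3/2}J$ be as in \eqref{eq:constants}. LETRO stops after at most
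\[
256\sqrt L\,\bigl(f(x_0)-\flow\bigr)\,\epsilon^{-3/2}\quad\text{successful and}\quad np^2\log_2(\kappa^2p^3)\quad\text{unsuccessful iterations}.
\]
It returns a point $\bar x$ such that, for every admissible compatible norm and every $s\in\R^n$,
\begin{equation}\label{eq:critical}
|\nabla f(\bar x)^\top s|\le\epsilon\,\|s\|_\diamond\qquad\text{and}\qquad s^\top\nabla^2f(\bar x)s\ge-\sqrt{L\epsilon}\,\|s\|_\diamond^2 .
\end{equation}
For $p=n$, this covers every admissible norm. The number of function evaluations is
\[
\cO\Bigl(n^2(np)^{3/4}\sqrt{\log\kappa}\;\bigl(f(x_0)-\flow\bigr)\,\epsilon^{-3/2}
+np^2\,(n^2+p^3+\log\kappa)\log(\kappa p)\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:outcomes} and \eqref{eq:radius}, a successful iteration decreases $f$ by at least $\Gamma\Delta^3/4=\epsilon^{3/2}/(256\sqrt L)$. An unsuccessful iteration leaves the iterate unchanged. This gives the first count, and Lemma~\ref{lem:outcomes} and Theorem~\ref{thm:count} give the second. Every iteration that does not return is of one of these two types, so LETRO stops.

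Let $S$ be the final shape matrix. The criticality test and \eqref{eq:modelerr} give
\[
|\nabla f(\bar x)^\top s|\le3\Gamma\Delta^2\|s\|_S\qquad\text{and}\qquad s^\top\nabla^2f(\bar x)s\ge-4\Gamma\Delta\|s\|_S^2 .
\]
By Theorem~\ref{thm:count}, $\|s\|_S\le\sqrt{2n}\,\|s\|_\diamond$. Since $3\Gamma\Delta^2\sqrt{2n}\le\epsilon$ and $4\Gamma\Delta\cdot2n=\sqrt{L\epsilon}$, we obtain \eqref{eq:critical}.

Every iteration uses $\cO(n^2)$ evaluations for its models and its trial point. An unsuccessful iteration uses $\cO(J+np+p^3)$ more. The evaluation bound follows.
\end{proof}

For the example of the introduction, this gives the following.

\begin{corollary}\label{cor:affine}
Let $f(x)=F(Ax)$ with $A$ invertible. Suppose that $F$ is four times continuously differentiable and bounded below, with $\|D^3F\|\le1$ and $\|D^2F\|,\|D^4F\|\le K$ for some $K\ge2$. Given $R\ge\|A^{-1}\|$ and $\gamma\ge R\|A\|$, run LETRO with $p=n$ and $\kappa=K\gamma^4$. After
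\[
\cO\Bigl(n^{3/2}\sqrt{\log(K\gamma)}\,\bigl(f(x_0)-\flow\bigr)\,\epsilon^{-3/2}+n^3\log(nK\gamma)\Bigr)
\]
iterations, it returns $\bar x$ with $\|\nabla F(A\bar x)\|\le\epsilon$ and $\nabla^2F(A\bar x)\succeq-\sqrt{L\epsilon}\,I$. If $A$ is diagonal, the same holds for $p=1$, with $n^{3/4}$ and $n$ in place of $n^{3/2}$ and $n^3$.
\end{corollary}

\begin{proof}
We have $R^j\|D^jf\|\le K\gamma^j\le\kappa$ for $j=2,3,4$. The norm $\|s\|_\diamond=\|As\|$ is admissible, and it is compatible in both cases. Apply Theorem~\ref{thm:main}.
\end{proof}

The cuts do not depend on the tolerance, so the shape needs to be learned only once.

\begin{corollary}
Run LETRO successively with $\epsilon=1,\frac12,\frac14,\dots$, starting each run from the last iterate, cuts, and designs of the previous one. Then there are at most $np^2\log_2(\kappa^2p^3)$ unsuccessful iterations in all runs together, and the shape matrix is eventually constant. The gradients at the returned points tend to zero, and every accumulation point of the returned points is second-order critical.
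\end{corollary}

\begin{proof}
The definition of a witness does not involve $\epsilon$, so Theorem~\ref{thm:count} applies to the combined sequence of updates. The proof of Theorem~\ref{thm:main} then applies to each run. Use \eqref{eq:critical} with the admissible compatible norm $\kappa^{1/3}\|\cdot\|/R$, and let $\epsilon\to0$.
\end{proof}

\subsection{Subspace sampling}

The experiments in \cite{retro} use objectives that vary only in an unknown subspace of dimension $r$. Restricting such a function to a random $r$-dimensional subspace loses none of its values \cite{rembo}, but it applies an unknown linear distortion. Theorem~\ref{thm:main} pays only a logarithm for that distortion.

\begin{corollary}\label{cor:lowrank}
Let $f(x)=F(U^\top x)$, where $U\in\R^{n\times r}$ is unknown and has orthonormal columns, and $F$ satisfies Assumption~\ref{ass} on $\R^r$. Let $G\in\R^{n\times r}$ have independent standard normal entries, and let $\theta\in(0,1/2)$. Run LETRO from $0$ on $\hat f(y)=f(x_0+Gy)$ with
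\[
p=r,\qquad \hat R=Rr^{3/2}/\theta,\qquad\hat\kappa=\kappa r^{10}/\theta^6 .
\]
With probability at least $1-2\theta$, the counts of Theorem~\ref{thm:main} hold with $(n,p,\kappa)$ replaced by $(r,r,\hat\kappa)$. On the same event, the output $\bar y$ gives a point $U^\top(x_0+G\bar y)$ at which $F$ satisfies \eqref{eq:critical}, with the corresponding $L$, in every norm admissible for $F$.
\end{corollary}

\begin{proof}
The $r\times r$ matrix $W=U^\top G$ has independent standard normal entries, and $\hat f(y)=F(U^\top x_0+Wy)$. By Markov's inequality for the squared Frobenius norm, $\|W\|\le r/\sqrt\theta$ with probability at least $1-\theta$.

The distance from a column of $W$ to the span of the others is distributed as the absolute value of a standard normal variable. With probability at least $1-\theta$, all $r$ of these distances exceed $\theta/r$. Their reciprocals are the norms of the rows of $W^{-1}$, so then $\|W^{-1}\|\le r^{3/2}/\theta$.

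When both bounds hold, $\hat f$ satisfies Assumption~\ref{ass} with $\hat R$ and $\hat\kappa$. Moreover, $y\mapsto\|Wy\|_\diamond$ is admissible for $\hat f$ whenever $\|\cdot\|_\diamond$ is admissible for $F$. Apply Theorem~\ref{thm:main} and use the invertibility of $W$.
\end{proof}

Neither the number of evaluations nor the cost of a design now depends on the ambient dimension $n$.

\section{Conclusion}\label{sec:conclusion}

Under global derivative bounds, the directions along which quadratic models can be trusted form a set that is convex up to a logarithmic factor. A best trust-region norm therefore exists. LETRO learns an ellipsoidal approximation of it from function values, with a number of failed steps bounded independently of the tolerance. It attains the $\epsilon^{-3/2}$ rate in all admissible norms at once, with polynomial dependence on the dimension and logarithmic dependence on the conditioning.

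We have not determined whether the case $p=n$ admits a polynomial-time method, nor how far the factor $L=\cO(n^3\log\kappa)$ can be reduced. It is also open whether the bound on the fourth derivative can be dropped and how much noise the update can tolerate. We have not tested the method numerically.

\end{document}
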